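\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\renewcommand{\theAssumption}{A\arabic{Assumption}}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newcommand{\ev}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\Jl}{J_{\mathrm{lin}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

\title{Optimal Inference on Partially Linear Panel Model under\\ Unobserved Linearity and Slowly Moving Regressors}
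\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the additive panel model with fixed effects when it is not known which components are linear. Liu, Boukai and Shang (2019) proved consistency, correct linearity detection and joint asymptotic normality when the regressors of every individual range over the whole domain. We obtain all three properties when each individual is confined to a window of its own, whose length may be arbitrarily small or zero. If the windows are evenly spread, the three properties are attainable exactly when the total within variation of each regressor diverges. For every array of window lengths we find the minimax rates of estimation and of linearity detection, in closed form and without logarithmic gaps. When the regressors move slowly enough, a whole nonlinear component can be estimated as fast as a slope. In the design of Liu, Boukai and Shang, our limit theorem needs less smoothness, allows a fixed number of individuals, has a polynomially faster rate for the nonlinear components, and tolerates nonlinearity that vanishes at any rate slower than the optimal one.
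\end{abstract}

\section{Introduction}\label{sec:intro}

Additive and partially linear panel models let the data determine the form of a regression function while fixed effects absorb individual heterogeneity. Series, kernel and backfitting estimators are studied by \cite{bl02}, \cite{hcl08} and \cite{mst09}, and specification tests by \cite{hcl08} and \cite{k19}. More recently, \cite{k26} examines penalized splines by simulation, and \cite{rvl26} treat high-dimensional parametric additive panels with interactive effects. For cross-sectional data, \cite{zcl11} and \cite{hwm12} use penalties to decide which components are linear. The work closest to ours is \cite{lbs19}, hereafter LBS. They show that a SCAD-penalized spline estimator is consistent, finds the linear components, and is jointly asymptotically normal, in both short and large panels.

Fixed effects leave only the movement of a regressor within individuals as a source of information. LBS assume that the regressors of each individual have a density bounded below on the whole cube. In their application, this asks the capital stock of every country to visit the entire world range. Economic regressors more often fluctuate around an individual level, as they do in the simulation design of LBS. Individuals who move little or not at all, the slow movers and stayers, have been studied in linear random coefficient models by \cite{gp12} and \cite{su21}. The nonparametric theory known to us keeps the average within variation bounded away from zero. Two questions therefore arise: (a) how much movement is needed to detect linearity and conduct inference? (b) what accuracy is then attainable?

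This paper answers both. Let the $j$-th regressor of individual $i$ move in a window of length $\delta_{ij}\in[0,1]$, let the $j$-th component have smoothness $m_j>1$, and put $w_j(k)=T\sum_i\min(1,k\delta_{ij})^2$. We show that the optimal rate for a slope is $w_j(1)^{-1/2}$. The optimal rates $r_j$ for estimating a component and $s_j$ for detecting its nonlinearity are given by
\begin{equation}\label{eq:rates}
r_j^2=\sum_{k\ge1}\frac{1}{w_j(k)+k^{2m_j+1}},\qquad
s_j^4=\sum_{k\ge1}\frac{1}{\{w_j(k)+k^{2m_j+1/2}\}^2}.
\end{equation}
These have the form of the rates in a Gaussian sequence model with noise variances $1/w_j(k)$; see \cite{llm12} for testing in such models. The main task is to show that the panel behaves like that model under the sole growth condition $w_j(1)\to\infty$, which is also necessary.

The design of LBS is the case $\delta_{ij}\equiv1$. With $n=NT$, formula (\ref{eq:rates}) then gives the classical exponents of \cite{s85} and \cite{i93}. Already in this case our Theorems \ref{thm:select} and \ref{thm:normal} improve the joint limit theorem of LBS (their Theorem 3), as the table shows. Here $m_*$ is the least smoothness of a nonlinear component, and $\omega\to\infty$ arbitrarily slowly.
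\begin{center}\small
\begin{tabular}{lll}\hline
 & LBS & This paper\\\hline
Smoothness & $m_*>3/2$ (short), $m_*>2$ (large) & $m_j>1$\\
Large panel & stationary, $\log N\asymp\log T$ & $\log n=o(T)$, any $N\ge1$\\
Standard deviation of $\widehat f_j(z)$ & $\gg n^{-(2m_*-1)/(4m_*)}$ & $\le\omega\, n^{-m_j/(2m_j+1)}$\\
Distance from linearity & bounded below & $\ge\omega\, n^{-2m_j/(4m_j+1)}$\\
Nondegenerate covariance & assumed & proved\\\hline
\end{tabular}
\end{center}

Our estimator is not the SCAD estimator of LBS, and it combines familiar devices. Smoothing an undersmoothed pilot a second time follows \cite{hkm06} and \cite{gmw21}. Sample splitting for a quadratic functional goes back at least to \cite{br88}. Riesz representers are used as in \cite{cl14} and LBS. A link between accuracy and the connectivity of a fixed-effects design appears in \cite{jw19}. The new ingredients are a comparison of the within norm with a diagonal form, and a leverage bound valid for every array of window lengths (Lemmas \ref{lem:diag}--\ref{lem:gram}).

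Section \ref{sec:model} describes the model and Section \ref{sec:est} the procedure. Section \ref{sec:theory} contains the limit theory and the lower bounds, and Section \ref{sec:tuning} deals with unknown window lengths. All proofs are in the Appendix.

\medskip\noindent\textbf{Notation:} Write $[p]=\{1,\dots,p\}$, and $\|\cdot\|_2$, $\langle\cdot,\cdot\rangle_2$ for the norm and inner product of $L_2[0,1]$. For an array $x_{it}$ let $\bar x_i=T^{-1}\sum_tx_{it}$ and $\ddot x_{it}=x_{it}-\bar x_i$. Limits are taken as $n=NT\to\infty$. The numbers $p$, $m_j>1$, $a\ge4$ and $\rho\in(0,1)$ are fixed, as is $T$ in a short panel. Everything else may vary with $n$, so the results are uniform. Constants in $\lesssim$ and $\asymp$, and those written $c$ or $C$, do not depend on $n$. The order $\preceq$ is that of positive semidefinite matrices.

\section{Partially Linear Panel Model with Slowly Moving Regressors}\label{sec:model}

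For $i\in[N]$ and $t\in[T]$ we observe $\bZ_{it}=(Z_{it1},\dots,Z_{itp})\in[0,1]^p$ and
\begin{equation}\label{eq:model}
Y_{it}=f_0(\bZ_{it})+\alpha_i+\epsilon_{it},\qquad f_0(\mathbf z)=\sum_{j=1}^pf_{j,0}(z_j),\qquad\int_0^1f_{j,0}(z)\,dz=0.
\end{equation}
The fixed effects $\alpha_i$ are unrestricted and may depend on the regressors. Let $\ZZ$ denote all the regressors and $\epsilon\in\mathbb R^n$ the vector of errors. We identify a function $g$ with the array $g(\bZ_{it})$. As in LBS, a function $g$ on $[0,1]$ with integral zero has a slope and a nonlinear part,
\[
\beta(g)=12\int_0^1(z-\tfrac12)g(z)\,dz,\qquad g_\sim(z)=g(z)-\beta(g)(z-\tfrac12).
\]
Put $\beta_{j,0}=\beta(f_{j,0})$ and $d_j=\|(f_{j,0})_\sim\|_2$. The set $\Jl=\{j:d_j=0\}$ is unknown.

The regressors have the form
\begin{equation}\label{eq:design}
Z_{itj}=A_{ij}+\delta_{ij}U_{itj},\qquad A_{ij}\in[0,1-\delta_{ij}],\qquad \mathbf U_{it}=(U_{it1},\dots,U_{itp})\in[0,1]^p,
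\end{equation}
where the lengths $\delta_{ij}\in[0,1]$ are arbitrary nonrandom numbers. Thus $Z_{itj}$ stays in the unobserved window $I_{ij}=[A_{ij},A_{ij}+\delta_{ij}]$. For real $k,L\ge1$ define
\[
w_j(k)=T\sum_{i=1}^N\min(1,k\delta_{ij})^2,\qquad W_j=w_j(1)=T\sum_{i=1}^N\delta_{ij}^2,\qquad V_j(L)=\sum_{1\le k\le L}\frac1{w_j(k)},
\]
where the last sum is over integers. One may read $w_j(k)$ as the number of observations that are informative about frequency $k$, and $W_j$ as the total within variation of the $j$-th regressor. The function $w_j$ is nondecreasing and $w_j(k)/k^2$ is nonincreasing. When $W_j\ge1$ there are therefore unique real numbers $L_j^*,M_j^*\ge1$ with
\[
w_j(L_j^*)=(L_j^*)^{2m_j+1},\qquad w_j(M_j^*)=(M_j^*)^{2m_j+1/2}.
\]

\section{Penalized Estimation}\label{sec:est}

\subsection{Penalized Estimator}
Let $\mcH$ be the space of functions $g=\sum_jg_j(z_j)$ with $g_j$ absolutely continuous, $g_j'\in L_2[0,1]$ and $\int g_j=0$. For $J\subset[p]$ let $\mcH_J$ be the subspace in which $g_j$ is linear for all $j\in J$. Define
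\[
Q_{NT}(g,f)=\sum_{i,t}\ddot g_{it}\ddot f_{it},\qquad Q(g,f)=\ev Q_{NT}(g,f),\qquad R(g,f)=\sum_{j=1}^p\mu_j\langle g_j',f_j'\rangle_2 .
\]
Throughout the paper the weights $\mu_j>0$ satisfy
\begin{equation}\label{eq:mu}
\log W_j=o(\mu_j),\qquad\log\mu_j=o(\log W_j);
\end{equation}
for example, $\mu_j=\log^4W_j$. The pilot estimator is
\begin{equation}\label{eq:pilot}
\widetilde f^J=\argmin_{g\in\mcH_J}\{Q_{NT}(Y-g,Y-g)+R(g,g)\}.
\end{equation}
The sum of squares is not divided by $n$, so the penalty is very light. Let $\Pi_{j,L}$ be the orthogonal projection of $L_2[0,1]$ onto the piecewise polynomials of degree less than $m_j$ on $L$ equal cells. It fixes affine functions. Given integers $L_j$, we set
\[
\widehat f^J_j=\Pi_{j,L_j}\widetilde f^J_j,\qquad\widehat\beta^J_j=\beta(\widehat f_j^J)=\beta(\widetilde f_j^J).
\]

\subsection{Linearity Detection}
We use two estimators of $d_j^2$. The second needs two subsamples. In a short panel, assign the individuals to them by independent fair coins. In a large panel, take the first and the last $\lfloor T/3\rfloor$ periods. Let $\widetilde f^{(1)}$ and $\widetilde f^{(2)}$ be the pilots computed from the subsamples with $J=\emptyset$. Given integers $M_j$, define
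\[
D_j^{\rm plug}=\|(\Pi_{j,M_j}\widetilde f_j^\emptyset)_\sim\|_2^2,\qquad
D_j^{\rm split}=\big\langle(\Pi_{j,M_j}\widetilde f_j^{(1)})_\sim,(\Pi_{j,M_j}\widetilde f_j^{(2)})_\sim\big\rangle_2 .
\]

\subsection{Computational Algorithm}
The procedure has three steps.
\begin{enumerate}[label=(\alph*)]
\item Compute $D_j=D_j^{\rm plug}$ or $D_j=D_j^{\rm split}$ for each $j\in[p]$.
\item For thresholds $\lambda_j>0$, put $\widehat J=\{j:D_j\le\lambda_j^2\}$.
\item Report $\widehat f_j^J$ and $\widehat\beta_j^J$ with $J=\widehat J$.
\end{enumerate}

\begin{Remark}
Problem (\ref{eq:pilot}) is strictly convex and coercive, so it has a unique solution. Each unrestricted component of the solution is piecewise linear with knots at the observed regressor values. Every pilot is thus a single ridge regression.
\end{Remark}

\section{Asymptotic Theory}\label{sec:theory}

Let $\mathcal F(m)$ be the H\"older ball of order $m$ and radius $a$. That is, with $m=l+\gamma$, $l$ an integer and $0<\gamma\le1$, its members satisfy $|g^{(k)}|\le a$ for $0\le k\le l$ and $|g^{(l)}(x)-g^{(l)}(y)|\le a|x-y|^\gamma$.

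\subsection{Consistency}

\begin{Assumption}[Short panel]\label{A1}
$T\ge2$ is fixed. Given $(A_{i1},\dots,A_{ip})$, the vector $(\mathbf U_{i1},\dots,\mathbf U_{iT})$ has a density on $[0,1]^{pT}$ with values in $[a^{-1},a]$.
\end{Assumption}

\begin{Assumption}[Large panel]\label{A2}
$\log n=o(T)$ and the $A_{ij}$ are nonrandom. Each $\mathbf U_{it}$ has a density on $[0,1]^p$ with values in $[a^{-1},a]$. For each $i$, the strong mixing coefficient of $(\mathbf U_{it})_t$ at lag $q$ is at most $\rho^q$.
\end{Assumption}

\begin{Assumption}\label{A3}
\begin{enumerate}[label=(\roman*)]
\item The vectors $(\bZ_{i1},\dots,\bZ_{iT})$ are independent across $i$.
\item $\ev(\epsilon\epsilon^\top|\ZZ)\preceq aI_n$.
\item $f_{j,0}\in\mathcal F(m_j)$ for all $j$.
\item For all $j$ and $x,y\in[0,1]$, with sums over the $i$ for which $\delta_{ij}>0$,
\[
\frac1a\sum_i\frac{1\{|x-y|\le\delta_{ij}/2\}}{\delta_{ij}}\le\sum_i\frac{\pr(x,y\in I_{ij})}{\delta_{ij}^2}\le a\sum_i\frac{1\{|x-y|\le\delta_{ij}\}}{\delta_{ij}}.
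\]
\item $W_j\to\infty$ for all $j$.
\end{enumerate}
\end{Assumption}

\begin{Assumption}\label{A4}
\begin{enumerate}[label=(\roman*)]
\item $\ev(\epsilon|\ZZ)=0$, $\ev(\epsilon\epsilon^\top|\ZZ)\succeq a^{-1}I_n$ and $\ev(\epsilon_{it}^4|\ZZ)\le a$.
\item The series $(\bZ_{it},\epsilon_{it})_t$ are independent across $i$.
\item In a large panel, each of these series has strong mixing coefficient at most $\rho^q$ at lag $q$.
\end{enumerate}
\end{Assumption}

\begin{Remark}
Assumption \ref{A3}(iv) says that the windows are evenly spread over $[0,1]$, including its endpoints. In a short panel it does not restrict the lengths. Indeed, let $B_{ij}$ be uniform on $[-\delta_{ij},1]$ and let $A_{ij}$ be the nearest point of $[0,1-\delta_{ij}]$. Then $\pr(x\in I_{ij})\le3\delta_{ij}$, and $\pr(x,y\in I_{ij})\ge\delta_{ij}/4$ when $|x-y|\le\delta_{ij}/2$. The levels $A_{i1},\dots,A_{ip}$ may be dependent in any way. In a large panel the windows themselves must cover $[0,1]$. For a common length $\delta$ with $N\delta\ge8$, equally spaced $B_{ij}$ will do, with a suitable $a$.
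\end{Remark}

\begin{Remark}
If $\delta_{ij}\equiv1$, then $w_j\equiv n$ and \ref{A3}(iv)--(v) hold automatically. The other conditions are then implied by those of Theorem 3 of LBS. In particular, their conditions $h^{-1}=o(T)$ and $nh^{2m_*}=o(1)$ on the mesh $h$ give $\log n=o(T)$. There is one proviso. LBS state exogeneity as $\ev(\epsilon_{it}|\bZ_{it})=0$, but use $\ev(\epsilon|\ZZ)=0$ in the proof of their Lemma A.7, and we adopt the latter. The former cannot give a uniformly centred limit. For $T=2$, $p=1$ and independent uniform regressors, adding $N^{-1/2}(Z_{i,3-t,1}-1/2)$ to $\epsilon_{it}$ cannot be told apart from lowering the slope by $N^{-1/2}$.
\end{Remark}

\begin{theorem}\label{thm:rate}
Suppose that Assumption \ref{A3} and one of Assumptions \ref{A1}, \ref{A2} hold. Let $J\subset\Jl$ be nonrandom and $L_j\asymp L_j^*$. Then, for every $j\in[p]$ and $z\in[0,1]$,
\[
\|\widehat f_j^J-f_{j,0}\|_2=O_P(r_j),\qquad\widehat f_j^J(z)-f_{j,0}(z)=O_P(r_j),\qquad\widehat\beta_j^J-\beta_{j,0}=O_P(W_j^{-1/2}).
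\]
\end{theorem}

The choice $J=\emptyset$ is always available. The rate for a component does not depend on the smoothness of the other components or on the movement of their regressors. We always have $W_j^{-1}\lesssim s_j^2\lesssim r_j^2\lesssim W_j^{-2m_j/(2m_j+1)}$, so all the rates tend to zero.

\begin{theorem}\label{thm:select}
Suppose that Assumption \ref{A3} and one of Assumptions \ref{A1}, \ref{A2} hold, together with one of the following:
\begin{enumerate}[label=(\alph*)]
\item $D_j=D_j^{\rm plug}$, $M_j\asymp L_j^*$ and $\tau_j=r_j$;
\item Assumption \ref{A4}(ii)--(iii) holds, $D_j=D_j^{\rm split}$, $M_j\asymp M_j^*$ and $\tau_j=s_j$.
\end{enumerate}
Then $D_j=d_j^2+O_P(\tau_jd_j+\tau_j^2)$. Consequently, if $\tau_j=o(\lambda_j)$ for all $j$ and $\lambda_j=o(d_j)$ for $j\notin\Jl$, then $\pr(\widehat J=\Jl)\to1$, and Theorem \ref{thm:rate} holds with $J=\widehat J$.
\end{theorem}

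\begin{Remark}\label{rem:examples}
Two examples illustrate (\ref{eq:rates}); we drop the index $j$. If all windows have length $\delta$, then $1/w(k)\asymp1/n+1/(n\delta^2k^2)$, and
\[
r^2\asymp\frac1{n\delta^2}+n^{-2m/(2m+1)},\qquad s^2\asymp\frac1{n\delta^2}+n^{-4m/(4m+1)}.
\]
Slow movement leaves the rate for the component unchanged exactly when $\delta\gtrsim n^{-1/(4m+2)}$, and the detection rate unchanged exactly when $\delta\gtrsim n^{-1/(8m+2)}$. Below the first threshold, the whole component is estimated at the rate of its slope.

Next take a short panel with $\delta_i=\min\{1,(B/i)^{1/\nu}\}$, where $0<\nu<2$, $B\to\infty$ and $N\ge B^2$. Then $w(k)\asymp\min(Bk^\nu,N)$ and $W\asymp B$. Hence $r^2$ is of order $W^{-2m/(2m+1-\nu)}$ for $\nu<1$, of order $W^{-1}\log W$ for $\nu=1$, and of order $W^{-1}$ for $\nu>1$. The total within variation alone therefore does not determine the rate.
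\end{Remark}

\subsection{Solution Path}
Take $\lambda_j=\lambda\tau_j$ and let $\lambda$ run over $(0,\infty)$. The sets $\widehat J$ are nested, so the path contains at most $p+1$ models. Applying Theorem \ref{thm:select} with a sufficiently slowly diverging $\lambda$ gives the following.

\begin{corollary}
In either case of Theorem \ref{thm:select}, if $d_j/\tau_j\to\infty$ for all $j\notin\Jl$, then the path contains $\Jl$ with probability tending to one.
\end{corollary}

\subsection{Joint Asymptotic Distribution}
Fix sets $J\subset S\subset[p]$ with $J\subset\Jl$, and points $z_j\in[0,1]$. We estimate slopes for $j\in S$ and function values for $j\notin S$:
\[
\begin{array}{lllll}
j\in S:&\theta_j=\beta_{j,0},&\widehat\theta_j=\widehat\beta_j^J,&F_j(g)=\beta(g_j),&\sigma_j^2=1/W_j;\\[3pt]
j\notin S:&\theta_j=f_{j,0}(z_j),&\widehat\theta_j=\widehat f_j^J(z_j),&F_j(g)=(\Pi_{j,L_j}g_j)(z_j),&\sigma_j^2=V_j(L_j).
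\end{array}
\]
Define $v^{j},\widehat v^{j}\in\mcH_J$ by $(Q+R)(v^j,g)=(Q_{NT}+R)(\widehat v^j,g)=F_j(g)$ for all $g\in\mcH_J$. Let $\Sigma$ be the covariance matrix of the vector $(Q_{NT}(v^j,\epsilon))_{j\in[p]}$.

To estimate $\Sigma$, cut the series of each individual into consecutive blocks $B$ of length $b$, the last possibly shorter. With residuals $\widehat\epsilon_{it}=\ddot Y_{it}-\ddot{\widetilde f}{}^J_{it}$, put
\[
\widehat\Sigma_{jk}=\sum_B\Big(\sum_{(i,t)\in B}\ddot{\widehat v}{}^j_{it}\widehat\epsilon_{it}\Big)\Big(\sum_{(i,t)\in B}\ddot{\widehat v}{}^k_{it}\widehat\epsilon_{it}\Big).
\]
In a short panel we take $b=T$. This is the clustered estimator of \cite{a87}, in the penalty-adjusted form used by \cite{k26}. In a large panel we use blocks as in \cite{c86}, with
\begin{equation}\label{eq:block}
\log n=o(b),\qquad b=o(T),\qquad b\log W_j=o(\mu_j)\ \text{ for all }j.
\end{equation}
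Such $b$ and $\mu_j$ exist whenever $\log\log n=o(\log W_j)$ for all $j$.

\begin{theorem}\label{thm:normal}
Suppose that Assumptions \ref{A3}, \ref{A4} and one of Assumptions \ref{A1}, \ref{A2} hold. For $j\notin S$ let $L_j=\omega_jL_j^*$, where $\omega_j\to\infty$ and $\log\omega_j=o(\log W_j)$. Then $r_j^2\lesssim\sigma_j^2\lesssim\omega_jr_j^2$ for $j\notin S$,
\[
c\diag(\sigma_1^2,\dots,\sigma_p^2)\preceq\Sigma\preceq C\diag(\sigma_1^2,\dots,\sigma_p^2)\quad\text{for large }n,
\]
and
\[
\Sigma^{-1/2}(\widehat\theta-\theta)\xrightarrow{\ \mathcal D\ }\mathrm N(0,I_p).
\]
If $b=T$ in a short panel, or (\ref{eq:block}) holds in a large panel, then also $\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}\to I_p$ in probability. Under all the conditions of Theorem \ref{thm:select}, the conclusions for $J=S=\Jl$ remain true when the estimators are computed with $J=S=\widehat J$.
\end{theorem}

The last sentence is the counterpart of Theorem 3 of LBS: inference proceeds as though $\Jl$ were known. It needs $d_j/s_j\to\infty$ for the nonlinear components. A user unwilling to assume this may take $J=\emptyset$. The rates are the same, and the Wald confidence sets are then valid with no condition on the $d_j$.

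\subsection{Optimality}
The next theorem holds for each admissible distribution of the regressors, even when that distribution is known. By the \emph{Gaussian model} we mean (\ref{eq:model}) with any $f_0$ satisfying \ref{A3}(iii), any fixed effects, and independent $\mathrm N(0,1)$ errors that are independent of $\ZZ$. Fix $j$. For a test, add the largest rejection probability over $\{d_j=0\}$ to the largest acceptance probability over $\{d_j\ge d\}$. Let $\mathcal E(d)$ be the infimum of this sum over all tests.

\begin{theorem}\label{thm:lower}
Let the regressors satisfy Assumption \ref{A3}(i), (iv) and one of Assumptions \ref{A1}, \ref{A2}.
\begin{enumerate}[label=(\alph*)]
\item If $W_j=O(1)$, then in the Gaussian model $\beta_{j,0}$ has no consistent estimator, and $\liminf\mathcal E(d)>0$ for every small fixed $d>0$.
\item Under Assumption \ref{A3}(v) there is $c>0$ with the following property in the Gaussian model, for large $n$. For any estimators and any $z\in[0,1]$, each of the events
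\[
\|\widehat f_j-f_{j,0}\|_2\ge cr_j,\qquad|\widehat f_j(z)-f_{j,0}(z)|\ge cr_j,\qquad|\widehat\beta_j-\beta_{j,0}|\ge cW_j^{-1/2}
\]
has probability at least $c$ at some point of the model. Moreover $\mathcal E(cs_j)\ge1/2$.
\item Enlarge the model to all errors with $\ev(\epsilon|\ZZ)=0$ and $I_n\preceq\ev(\epsilon\epsilon^\top|\ZZ)\preceq2I_n$. Under Assumption \ref{A3}(v), $\mathcal E(cr_j)\to1$ for some $c>0$.
\end{enumerate}
\end{theorem}

Thus Assumption \ref{A3}(v) is necessary, the rates in Theorem \ref{thm:rate} are minimax, and both cases of Theorem \ref{thm:select} are sharp. In particular, when the errors satisfy only an eigenvalue condition, as in the selection theorem of LBS, detecting nonlinearity is as hard as estimating it.

\section{Practical Choice of Tuning Parameters}\label{sec:tuning}

The tuning parameters involve the window lengths only through the order of $w_j$, which can be read from the data. Let $\widehat w_j$ be defined like $w_j$, with $\delta_{ij}$ replaced by the observed range $\widehat\delta_{ij}=\max_tZ_{itj}-\min_tZ_{itj}$.

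\begin{proposition}\label{prop:tuning}
Suppose that Assumption \ref{A3} and one of Assumptions \ref{A1}, \ref{A2} hold. With probability tending to one, $cw_j(k)\le\widehat w_j(k)\le w_j(k)$ for all $j$ and all $k\ge1$.
\end{proposition}

Compute $\mu_j=\log^4W_j$, $L_j^*$, $M_j^*$ and, say, $\lambda_j=\tau_j\log\log W_j$ from $\widehat w_j$, and round each up to a power of two. With probability tending to one the result lies in a nonrandom set of bounded size, all of whose members have the intended orders. By a union bound, Theorems \ref{thm:rate} and \ref{thm:select} hold for this choice.

Theorem \ref{thm:normal}, like the theorem of LBS, is proved for nonrandom tuning parameters. We do not address adaptation to unknown $m_j$.

\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix}

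Unless stated otherwise, Assumption \ref{A3} and one of \ref{A1}, \ref{A2} are in force and $n$ is large. We drop the index $j$ when a single component is involved.

Let $e_k(z)=\sqrt2\cos(\pi kz)$ for $k\ge1$. Write $g_k=\langle g,e_k\rangle_2$ for a univariate $g$, and $g_{jk}=\langle g_j,e_k\rangle_2$ for $g\in\mcH$. Integration by parts shows that $g_j'$ has coefficients $-\pi kg_{jk}$ in the orthonormal basis $\sqrt2\sin(\pi kz)$. Hence $R(g,g)=\pi^2\sum_{j,k}\mu_jk^2g_{jk}^2$. We use the following quantities:
\begin{itemize}
\item $\|g\|^2=Q(g,g)+R(g,g)$, and $\|F\|_*=\sup_{g\in\mcH}|F(g)|/\|g\|$ for a linear functional $F$;
\item $\Lambda_{jk}=w_j(k)+\mu_jk^2$ and $|g|_\Lambda^2=\sum_{j,k}\Lambda_{jk}g_{jk}^2$;
\item $\ell_i=\sum_{j,k}\min(1,k\delta_{ij})^2/\Lambda_{jk}$ and $\kappa=T\sum_i\ell_i^2$;
\item $\Var_I$, the variance under the uniform law on an interval $I$, and $\varsigma_i^2(g)=\sum_j\Var_{I_{ij}}(g_j)$, the variance of $g$ under the uniform law on the box $\prod_jI_{ij}$.
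\end{itemize}

Since $1/w$ is nonincreasing, $L/w(L)\le2V(L)$ and $V(xL)\le2xV(L)$ for $x\ge1$. The same holds with $w^2$ in place of $w$. Splitting the sums in (\ref{eq:rates}) at $L^*$ and $M^*$ gives
\begin{equation}\label{eq:elem}
r^2\asymp V(L^*)\gtrsim(L^*)^{-2m},\qquad s^4\asymp\sum_{k\le M^*}w(k)^{-2}\gtrsim(M^*)^{-4m}+W^{-2}.
\end{equation}
Splitting the second sum at $L^*$ gives $s\lesssim r$, and $w\ge W$ gives $r^2\lesssim W^{-2m/(2m+1)}$. Also $W^{1/(2m+1)}\le L^*\le M^*\le n$. Since $w(k)/k^2$ is nonincreasing,
\begin{equation}\label{eq:wlow}
w(k)\ge k^2(L^*)^{2m-1}\ \text{ for }k\le L^*,\qquad w(k)\ge k^2(M^*)^{2m-3/2}\ \text{ for }k\le M^*.
\end{equation}
For weights $y_{it}$ that are functions of $\ZZ$, Assumption \ref{A3}(ii) says that
\begin{equation}\label{eq:second}
\ev\Big[\Big(\sum_{i,t}y_{it}\epsilon_{it}\Big)^2\Big|\ZZ\Big]\le a\sum_{i,t}y_{it}^2 .
\end{equation}

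We quote three facts on mixing; see \citet[Section 2.6]{fy03} and \citet[Section 5]{b05}.
\begin{enumerate}[label=(M\arabic*)]
\item If $X$ and $X'$ are measurable for two $\sigma$-fields with strong mixing coefficient $\alpha$, then $|\Cov(X,X')|$ is at most $4\alpha\|X\|_\infty\|X'\|_\infty$ and at most $8\alpha^{1/2}(\ev X^4\,\ev X'^4)^{1/4}$.
\item Let complex variables $\xi_1,\dots,\xi_l$ of modulus at most one depend on successive blocks of a series, separated by lags of at least $q$. If the mixing coefficient at lag $q$ is $\alpha$, then $|\ev\prod\xi_k-\prod\ev\xi_k|\le16(l-1)\alpha$.
\item If the pairs of $\sigma$-fields $(\mathcal A_i,\mathcal B_i)$ are independent across $i$, the mixing coefficient of $(\bigvee_i\mathcal A_i,\bigvee_i\mathcal B_i)$ is at most the sum of those of the pairs.
\end{enumerate}

\subsection{The Within Norm}

\begin{lemma}\label{lem:diag}
Under Assumption \ref{A3}(iv), $T\sum_i\ev\Var_{I_{ij}}(g)\asymp\sum_kw_j(k)g_k^2$ for all continuous $g$ on $[0,1]$.
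\end{lemma}
\begin{proof}
For $0<\delta\le1$ let $\mathcal D_\delta=\delta^{-1}\iint_{[0,1]^2}\{g(x)-g(y)\}^21\{|x-y|\le\delta\}\,dx\,dy$. We have $\Var_I(g)=(2|I|^2)^{-1}\iint_{I^2}\{g(x)-g(y)\}^2dx\,dy$. Assumption \ref{A3}(iv) therefore gives, with sums over $\delta_i>0$,
\[
\frac1{4a}\sum_i\mathcal D_{\delta_i/2}\le\sum_i\ev\Var_{I_i}(g)\le\frac a2\sum_i\mathcal D_{\delta_i}.
\]
If $\varphi$ is $\sqrt2\sum c_k\cos(\pi kx)$ or $\sqrt2\sum c_k\sin(\pi kx)$, plus a constant, Parseval's identity gives
\begin{equation}\label{eq:parseval}
\frac1\delta\int_{-\delta}^\delta\int_{-1}^1\{\varphi(x+u)-\varphi(x)\}^2dx\,du=8\sum_kc_k^2\Big(1-\frac{\sin\pi k\delta}{\pi k\delta}\Big)\asymp\sum_k\min(1,k\delta)^2c_k^2 .
\end{equation}
Take for $\varphi$ the even $2$-periodic extension of $g$. The folding map from $\mathbb R$ modulo $2$ onto $[0,1]$ is two-to-one, preserves length on each half, and does not increase distances. So the left side of (\ref{eq:parseval}) lies between $\mathcal D_\delta$ and $4\mathcal D_\delta$. Summing over $i$ proves the lemma.
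\end{proof}

\begin{lemma}\label{lem:lev}
The oscillation of $g\in\mcH$ on the box $\prod_jI_{ij}$ is at most $\sqrt2\pi\ell_i^{1/2}|g|_\Lambda$. For every array of lengths,
\[
\max_i\ell_i\lesssim\sum_j(\mu_jW_j)^{-1/2},\qquad\kappa\lesssim\sum_j\mu_j^{-1}\log(1+W_j/\mu_j).
\]
In particular, both quantities tend to zero under (\ref{eq:mu}).
\end{lemma}
\begin{proof}
The oscillation of $e_k$ on $I_{ij}$ is at most $\sqrt2\pi\min(1,k\delta_{ij})$. The first claim follows by the Cauchy--Schwarz inequality.

As $p$ is fixed, it suffices to prove the other claims for the contribution of one $j$, which we again call $\ell_i$. We use the bound $\sum_{k\ge1}(x+\mu k^2)^{-1}\le\pi/(2\sqrt{\mu x})$. Taking $x=W$ gives the bound on $\ell_i$.

For $\delta_i>0$ put $x_k=\min(1,k\delta_i)^2$ and $H_i=T\sum_{i':\,\delta_{i'}\le\delta_i}\delta_{i'}^2$. If $\delta_{i'}\le\delta_i$, then $\min(1,k\delta_{i'})\ge(\delta_{i'}/\delta_i)\min(1,k\delta_i)$. Hence $w(k)\ge H_i\delta_i^{-2}x_k$. Also $k^2/x_k\ge(k^2+\delta_i^{-2})/2$. Therefore
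\[
\ell_i=\sum_k\frac{x_k}{w(k)+\mu k^2}\le\sum_k\frac2{(H_i+\mu)\delta_i^{-2}+\mu k^2}\le\frac{\pi\delta_i}{\sqrt{\mu(H_i+\mu)}}.
\]
If $\delta_i=0$ then $\ell_i=0$. Order the individuals by increasing $\delta_i$, so that $H_i\ge T\sum_{i'\le i}\delta_{i'}^2$. Then
\[
T\sum_i\ell_i^2\le\frac{\pi^2}\mu\sum_i\frac{T\delta_i^2}{H_i+\mu}\le\frac{\pi^2}\mu\int_0^W\frac{dx}{x+\mu}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:norm}
Uniformly over $g\in\mcH$:
\begin{enumerate}[label=(\alph*)]
\item $Q(g,g)\lesssim\sum_{j,k}w_j(k)g_{jk}^2$, even without Assumption \ref{A3}(v);
\item under Assumption \ref{A2}, $T\sum_i\Var(\bar g_i)=o(1)|g|_\Lambda^2$;
\item $\|g\|\asymp|g|_\Lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma \ref{lem:diag}, $T\sum_i\ev\varsigma_i^2(g)\asymp\sum_{j,k}w_j(k)g_{jk}^2$. Let $c_i$ be the mean of $g$ under the uniform law on the box. Given the box, $\{g(\bZ_{it})-c_i\}^2$ has mean at most $a\varsigma_i^2(g)$. Since $\sum_t\ddot g_{it}^2\le\sum_t\{g(\bZ_{it})-c_i\}^2$, this proves (a).

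Under \ref{A2}, the same bound, (M1) and Lemma \ref{lem:lev} give
\[
|\Cov\{g(\bZ_{it}),g(\bZ_{it'})\}|\lesssim\min\{\varsigma_i^2(g),\ \rho^{|t-t'|}|g|_\Lambda^2\}.
\]
Use the first bound for lags up to $q=\lceil2\log n/\log(1/\rho)\rceil$ and the second beyond. Then $T\sum_i\Var(\bar g_i)\lesssim(q/T+N\rho^q)|g|_\Lambda^2$, which proves (b).

The upper bound in (c) follows from (a). Under \ref{A1}, comparison with independent uniform variables gives $\ev\sum_t\ddot g_{it}^2\ge a^{-1}(T-1)\ev\varsigma_i^2(g)$. Under \ref{A2},
\[
\ev\sum_t\ddot g_{it}^2=\sum_t\ev\{g(\bZ_{it})-\ev\bar g_i\}^2-T\Var(\bar g_i)\ge a^{-1}T\varsigma_i^2(g)-T\Var(\bar g_i).
\]
Sum over $i$, add $R(g,g)$ and use (b).
\end{proof}

\begin{lemma}\label{lem:gram}
Let $\eta=\sup_{g,f\in\mcH}|Q_{NT}(g,f)-Q(g,f)|/(\|g\|\|f\|)$. Then $\ev\eta^2\lesssim\kappa$. In particular, the event $\Omega=\{\eta\le1/2\}$, which depends only on $\ZZ$, has probability tending to one.
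\end{lemma}
\begin{proof}
Let $e_{jk}(\mathbf z)=e_k(z_j)$. By Lemma \ref{lem:norm}(c), and because the Hilbert--Schmidt norm dominates the operator norm,
\[
\ev\eta^2\lesssim\sum_{j,k}\sum_{j',k'}\frac{\Var Q_{NT}(e_{jk},e_{j'k'})}{\Lambda_{jk}\Lambda_{j'k'}}.
\]
The variable $Q_{NT}(e_{jk},e_{j'k'})$ is a sum of independent terms indexed by $i$. Put $c_1=\min(1,k\delta_{ij})$ and $c_2=\min(1,k'\delta_{ij'})$. It suffices to show that the $i$-th term has variance $\lesssim Tc_1^2c_2^2$, for then the right side is $\lesssim T\sum_i\ell_i^2$.

Under \ref{A1} the term is bounded by $2\pi^2Tc_1c_2$, and $T$ is fixed. Under \ref{A2} it equals $\sum_tx_ty_t-T\bar x\bar y$, where $x_t$ and $y_t$ are $e_k(Z_{itj})$ and $e_{k'}(Z_{itj'})$ minus the expectations of their time averages. Here $|x_t|\lesssim c_1$, $|y_t|\lesssim c_2$ and $\ev\bar x=0$. By (M1), $\Var(\sum_tx_ty_t)\lesssim Tc_1^2c_2^2$ and $\ev(T\bar x\bar y)^2\lesssim c_2^2\Var(\sum_tx_t)\lesssim Tc_1^2c_2^2$.
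\end{proof}

\subsection{Proof of Theorems \ref{thm:rate} and \ref{thm:select}}

\begin{lemma}\label{lem:exp}
Let $J\subset\Jl$, and let $F$ be a bounded linear functional on $\mcH$, possibly depending on $\ZZ$. Let $v,\widehat v\in\mcH_J$ represent $F$ on $\mcH_J$ with respect to $Q+R$ and $Q_{NT}+R$. Then $\|v\|\le\|F\|_*$, and on $\Omega$,
\begin{gather}
\|\widehat v-v\|\le2\eta\|F\|_*,\qquad F(\widetilde f^J)-F(f_0)=Q_{NT}(\widehat v,\epsilon)+o(1)\|F\|_*,\label{eq:exp}\\
\ev[\{F(\widetilde f^J)-F(f_0)\}^2|\ZZ]\lesssim\|F\|_*^2.\label{eq:mse}
\end{gather}
The $o(1)$ term is bounded by a nonrandom null sequence that does not depend on $F$.
\end{lemma}
\begin{proof}
The first claim follows from $\|v\|^2=F(v)$. For $g\in\mcH_J$ we have $(Q_{NT}+R)(\widehat v-v,g)=(Q-Q_{NT})(v,g)$. Taking $g=\widehat v-v$ gives the bound on $\|\widehat v-v\|$, so $\|\widehat v\|\le2\|F\|_*$ on $\Omega$. The normal equations of (\ref{eq:pilot}) give $F(\widetilde f^J)=Q_{NT}(\widehat v,Y)$. Since $f_0\in\mcH_J$ and the fixed effects cancel,
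\[
F(\widetilde f^J)-F(f_0)=Q_{NT}(\widehat v,\epsilon)-R(\widehat v,f_0).
\]
Let $f_{jk}$ be the cosine coefficients of $f_{j,0}$. By the Cauchy--Schwarz inequality and $w_j(k)\ge W_j$,
\[
R(g,f_0)^2\lesssim|g|_\Lambda^2\sum_{j,k}\frac{\mu_j^2k^4f_{jk}^2}{W_j+\mu_jk^2}\le|g|_\Lambda^2\sum_j\mu_j\sum_k\min\big(1,k\sqrt{\mu_j/W_j}\big)^2k^2f_{jk}^2 .
\]
Let $\varphi$ be the odd $2$-periodic extension of $f_{j,0}'$. It is bounded, and H\"older of order $\min(m_j-1,1)$ between integers. Hence $\int_{-1}^1\{\varphi(x+u)-\varphi(x)\}^2dx\lesssim|u|^{2\gamma_j}$ for $|u|\le1$, where $\gamma_j=\min(m_j-1,1/2)>0$. By (\ref{eq:parseval}), the last double sum is $\lesssim\sum_j\mu_j(\mu_j/W_j)^{\gamma_j}$, which tends to zero by (\ref{eq:mu}). This proves (\ref{eq:exp}). Finally (\ref{eq:mse}) follows from (\ref{eq:second}), because $Q_{NT}(\widehat v,\widehat v)\le\frac32\|\widehat v\|^2$ on $\Omega$.
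\end{proof}

By Lemma \ref{lem:norm}(c), a functional of the form $F(g)=\langle\phi,g_j\rangle_2$ satisfies
\begin{equation}\label{eq:dual}
\|F\|_*^2\lesssim\sum_k\phi_k^2/w_j(k).
\end{equation}

\begin{lemma}\label{lem:point}
Fix $j$. The following hold uniformly in $z\in[0,1]$.
\begin{enumerate}[label=(\alph*)]
\item The functionals $g\mapsto\beta(g_j)$ and $g\mapsto(\Pi_Lg_j)(z)$ satisfy $\|F\|_*^2\lesssim1/W$ and $\|F\|_*^2\lesssim V(L)$ respectively.
\item $|\Pi_Lf_{j,0}(z)-f_{j,0}(z)|\lesssim L^{-m}$ and $|\Pi_Le_k(z)-e_k(z)|\lesssim k/L$.
\item For $K\ge2$, the function $h=h_{K,z}=V(K)^{-1/2}\sum_{k\le K}e_k(z)e_k/w(k)$ satisfies $\sum_kw(k)h_k^2\le2$ and $h(z)\gtrsim V(K)^{1/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The bound for the slope follows from (\ref{eq:dual}) and $w\ge W$. An expansion in Legendre polynomials gives $\Pi_Lg(z)=\langle\phi,g\rangle_2$, where $\phi$ vanishes outside the cell of $z$ and $|\phi|\lesssim L$. Thus $|\phi_k|\lesssim1$ and $\sum_k\phi_k^2\lesssim L$, and the sum in (\ref{eq:dual}) is $\lesssim V(L)+L/w(L)\lesssim V(L)$. The kernel $\phi$ reproduces polynomials of degree less than $m$, so Taylor's theorem gives (b).

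The first bound in (c) follows from $e_k^2\le2$. For the second, $\cos2x=2\cos^2x-1$ implies $e_k(z)^2+e_{2k}(z)^2\ge7/8$. Since $w(2k)\le4w(k)$, we get $\sum_{k\le K}e_k(z)^2/w(k)\gtrsim V(K/2)\gtrsim V(K)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
By (\ref{eq:mse}), Lemma \ref{lem:point} and (\ref{eq:elem}), on $\Omega$,
\[
\ev[\{\widehat f_j^J(z)-f_{j,0}(z)\}^2|\ZZ]\lesssim V_j(L_j)+L_j^{-2m_j}\lesssim r_j^2,\qquad\ev[(\widehat\beta_j^J-\beta_{j,0})^2|\ZZ]\lesssim1/W_j .
\]
The first bound is uniform in $z$ and may be integrated. Now apply Markov's inequality and Lemma \ref{lem:gram}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:select}]
Only the expansion of $D_j$ needs proof. In case (a), Theorem \ref{thm:rate} gives $|D_j^{1/2}-d_j|=O_P(r_j)$, which suffices.

Consider case (b). Lemmas \ref{lem:norm}--\ref{lem:exp} and (\ref{eq:dual}) apply to each subsample, with events $\Omega_1$ and $\Omega_2$. Under \ref{A2} this is because a subsample is again a large panel, with $w_j$ changed by a bounded factor. Under \ref{A1} we adjoin the coins to $\ZZ$. The form $Q$ becomes $Q/2$, and the terms in the proof of Lemma \ref{lem:gram} stay independent and obey the same bounds.

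Fix $j$. Let $P$ be the orthogonal projection onto the part of the range of $\Pi_M$ that is orthogonal to affine functions. Its rank is $O(M)$. Put $x=Pf_{j,0}$ and $\Delta_u=P(\widetilde f_j^{(u)}-f_{j,0})$ for $u=1,2$. Then $D=\langle x+\Delta_1,x+\Delta_2\rangle_2$, and $\|x\|_2=d+O(s)$ by Lemma \ref{lem:point}(b) and (\ref{eq:elem}).

Work in an orthonormal basis of the range of $P$, and let $\Gamma$ be the matrix of the form $\phi\mapsto\sum_k\phi_k^2/w(k)$. By the Courant--Fischer theorem its $k$-th largest eigenvalue is at most $1/w(k)$. So $\tr\Gamma^2\lesssim s^4$, and the largest eigenvalue is $\lesssim s^2$. By (\ref{eq:mse}) and (\ref{eq:dual}),
\[
\ev(\Delta_u\Delta_u^\top|\ZZ)\preceq C\Gamma\quad\text{on }\Omega_u .
\]
Hence $\langle x,\Delta_u\rangle_2=O_P(s\|x\|_2)$. It remains to show that $\langle\Delta_1,\Delta_2\rangle_2=O_P(s^2)$.

Under \ref{A1}, $\Delta_1$ and $\Delta_2$ are independent given $\ZZ$. Thus $\ev(\langle\Delta_1,\Delta_2\rangle_2^2|\ZZ)\lesssim\tr\Gamma^2$ on $\Omega_1\cap\Omega_2$, as required.

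Under \ref{A2}, let $X_u=\Delta_u1\{\Omega_u,\ \|\Delta_u\|_2\le1\}$. We have
\[
\tr\Gamma\lesssim V(M^*)\le2\sum_k(W+k^{2m+1/2})^{-1}\to0,
\]
so $X_u=\Delta_u$ with probability tending to one. The vector $X_u$ is a function of the pairs $(\bZ_{it},\epsilon_{it})$ in subsample $u$. By (M3), the two subsamples have mixing coefficient at most $N\rho^{T/3}$. Applying (M1) to products of two coordinates,
\[
\ev\langle X_1,X_2\rangle_2^2\le\tr\{\ev(X_1X_1^\top)\ev(X_2X_2^\top)\}+CM^2N\rho^{T/3}\lesssim s^4+n^3\rho^{T/3}.
\]
The last term is $o(s^4)$, since $s^4\gtrsim n^{-2}$ and $\log n=o(T)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:normal}}

The bounds on $\sigma_j^2$ follow from (\ref{eq:elem}) and $V(xL)\le2xV(L)$. Let $u\in\mathbb R^p$ be a unit vector, which may depend on $n$, and put $F=\sum_ju_jF_j/\sigma_j$. By Lemma \ref{lem:point}(a), $\|F\|_*\lesssim1$. Let $v,\widehat v$ be as in Lemma \ref{lem:exp}, and put $\varrho^2=\Var Q_{NT}(v,\epsilon)$. This is the value at $u$ of the quadratic form of $\diag(\sigma_j^{-1})\Sigma\diag(\sigma_j^{-1})$.

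\emph{Step 1: linear expansion.} For $j\notin S$, the bias $F_j(f_0)-\theta_j$ is $O(L_j^{-m_j})=O(\omega_j^{-m_j}r_j)=o(\sigma_j)$. For $j\in S$ it is zero. On $\Omega$ we have $Q_{NT}(\widehat v-v,\widehat v-v)\lesssim\eta^2$. So (\ref{eq:exp}) and (\ref{eq:second}) give
\begin{equation}\label{eq:lin}
\sum_ju_j(\widehat\theta_j-\theta_j)/\sigma_j=Q_{NT}(v,\epsilon)+o_P(1).
\end{equation}

\emph{Step 2: $\varrho\asymp1$.} By \ref{A3}(ii) and \ref{A4}(i), $\varrho^2\asymp Q(v,v)\lesssim1$. For the lower bound we construct a function $g_j$ of the $j$-th coordinate with
\[
F_j(g_j)\gtrsim\sigma_j,\qquad Q(g_j,g_j)\lesssim1,\qquad R(g_j,g_j)\to0.
\]
For $j\in S$ take $g_j(z)=W_j^{-1/2}(z-1/2)$. The second property follows from Lemma \ref{lem:norm}(a) and $w_j(k)\le W_jk^2$, and $R(g_j,g_j)=\mu_j/W_j$.

For $j\notin S$ take $g_j=h_{K,z_j}$ with $K=c_0L_j$, where $c_0<1$. By Lemma \ref{lem:point}(b)--(c), $F_j(g_j)\ge(c-Cc_0)V_j(K)^{1/2}$, which is $\gtrsim\sigma_j$ for a small fixed $c_0$. The second property follows from Lemmas \ref{lem:norm}(a) and \ref{lem:point}(c). As $k^2/w_j(k)$ is nondecreasing,
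\[
R(g_j,g_j)\lesssim\mu_jL_j^2/w_j(L_j)\le\mu_j\omega_j^2(L_j^*)^{1-2m_j}\to0.
\]

Now $g=\sum_ju_jg_j$ lies in $\mcH_J$, and $c\le F(g)=Q(v,g)+R(v,g)\le CQ(v,v)^{1/2}+o(1)$. Thus $\varrho\asymp1$ for every sequence $u$, which proves the bounds on $\Sigma$.

\emph{Step 3: normality in a short panel.} Put $x_{it}=\ddot v_{it}$ and $X_{it}=x_{it}\epsilon_{it}$. The sums $\sum_tX_{it}$ are independent and centred. By Lemma \ref{lem:lev} their fourth moments add up to $O(\kappa)=o(1)$. Lyapunov's theorem gives $Q_{NT}(v,\epsilon)/\varrho\to\mathrm N(0,1)$ in distribution.

\emph{Step 4: normality in a large panel.} Now put $x_{it}=v(\bZ_{it})-\ev\bar v_i$ and $X_{it}=x_{it}\epsilon_{it}$. By Lemma \ref{lem:norm}(b), $\ev\sum_{i,t}(x_{it}-\ddot v_{it})^2\to0$. So $\sum_{i,t}X_{it}-Q_{NT}(v,\epsilon)\to0$ in mean square. Write $\varsigma_i^2=\varsigma_i^2(v)$. Then $T\sum_i\varsigma_i^2\lesssim1$, $\ev x_{it}^2\le4a\varsigma_i^2$ and $x_{it}^2\lesssim\ell_i$. For every set $B$ of index pairs, (\ref{eq:second}) and \ref{A4}(i) give
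\begin{equation}\label{eq:mom}
\ev\Big(\sum_{(i,t)\in B}X_{it}\Big)^2\lesssim\sum_{(i,t)\in B}\varsigma_i^2,\qquad\ev X_{it}^4\lesssim\min(\ell_i\varsigma_i^2,\ell_i^2).
\end{equation}

Individuals with $\ell_i=0$ contribute nothing. Cut the series of each other individual into alternating big and small blocks, starting with a big one, of lengths $b_i=\lceil\ell_i^{-1/4}\rceil$ and $q_i=\lceil\ell_i^{-1/8}\rceil$. The last block may be incomplete. The small blocks occupy a fraction at most $q_i/b_i$ of the series, which tends to zero uniformly in $i$. By (\ref{eq:mom}), their total tends to zero in mean square.

Let $\xi_B$ be the sum of $X_{it}$ over a big block $B$. Note that $\rho^{q_i/2}\lesssim\ell_i$. By (M1) and (\ref{eq:mom}), the covariances between distinct big blocks add up to $O(T\sum_i\ell_i\rho^{q_i/2})=O(\kappa)$. Hence $\sum_B\ev\xi_B^2=\varrho^2+o(1)$. By (M2) and independence across $i$, the characteristic function of $\sum_B\xi_B$ differs from the product of those of the $\xi_B$ by at most $16T\sum_i\rho^{q_i}=O(\kappa)$. Finally,
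\[
\sum_B\ev\xi_B^4\le\sum_ib_i^3\sum_t\ev X_{it}^4\lesssim\max_ib_i^3\ell_i\to0 .
\]
Lyapunov's theorem, applied to independent copies of the $\xi_B$, again gives $Q_{NT}(v,\epsilon)/\varrho\to\mathrm N(0,1)$.

In both cases, for a fixed unit vector $y$ take $u$ proportional to $\diag(\sigma_j)\Sigma^{-1/2}y$. Then $y^\top\Sigma^{-1/2}(\widehat\theta-\theta)$ is the left side of (\ref{eq:lin}) divided by $\varrho$. The Cram\'er--Wold device gives the joint limit.

\emph{Step 5: covariance estimation.} From now on $B$ runs over the blocks of length $b$. Put $\xi_B=\sum_{(i,t)\in B}X_{it}$ and $\widehat\xi_B=\sum_{(i,t)\in B}y_{it}\widehat\epsilon_{it}$, where $y_{it}=\ddot{\widehat v}_{it}$. By Step 2 and polarization, it suffices to show that $\sum_B\widehat\xi_B^2=\varrho^2+o_P(1)$. With $\Delta=\widetilde f^J-f_0$ and sums over $(i,t)\in B$,
\[
\widehat\xi_B-\xi_B=\sum(y_{it}-x_{it})\epsilon_{it}-\bar\epsilon_i\sum y_{it}-\sum y_{it}\ddot\Delta_{it}.
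\]
For each of the three terms we bound, on $\Omega$, the conditional mean of its sum of squares over $B$.
\begin{itemize}
\item For the first, (\ref{eq:second}) gives $a\sum_{i,t}(y_{it}-x_{it})^2$, which is $o_P(1)$ by Steps 1 and 4.
\item The second vanishes if $b=T$. Otherwise the bound is $(ab/T)\sum_{i,t}y_{it}^2=o(1)$.
\item By Lemma \ref{lem:lev}, $y_{it}^2\lesssim\ell_i$, and the functional $g\mapsto\ddot g_{it}$ has squared dual norm $\lesssim\ell_i$. So (\ref{eq:mse}) bounds the third by $Cb\kappa=o(1)$.
\end{itemize}

It remains to show that $\sum_B\xi_B^2=\varrho^2+o_P(1)$. In a short panel this sum has mean $\varrho^2$ and variance $O(\kappa)$.

In a large panel let $q=\lceil6\log n/\log(1/\rho)\rceil=o(b)$. Delete the last $q$ periods from each complete block, and call the remaining block sums $\xi_B'$. By (\ref{eq:mom}), both $\ev\sum_B(\xi_B-\xi_B')^2$ and $\ev\{\sum_B(\xi_B-\xi_B')\}^2$ are $O(q/b)$. By (M1), the covariances between distinct $\xi_B'$ add up to $O(n^2\rho^{q/2})=o(1)$. Thus $\sum_B\ev\xi_B'^2=\varrho^2+o(1)$. Next,
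\[
\sum_B\ev\xi_B'^4\lesssim b^3\max_i\ell_i\lesssim\sum_j\mu_j^3W_j^{-1/2}\to0.
\]
So replacing $\xi_B'^2$ by $\min(\xi_B'^2,1)$ changes the sum by $o(1)$ in mean. By (M1), the truncated sum has variance at most $\sum_B\ev\xi_B'^4+4n^2\rho^q\to0$. This completes Step 5.

The last assertion of the theorem follows from $\pr(\widehat J=\Jl)\to1$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

We use the two-point and Assouad methods \citep[Chapter 2]{t09} and the random-sign mixture of \cite{i93}. Fix $j$. For $g\in\mathcal F(m)$ with integral zero, let $P_g$ be the law of the data when $f_{j,0}=g$, the other components vanish, and $\alpha_i=-\bar g_i$. Then $Y_{it}=\ddot g_{it}+\epsilon_{it}$. By Lemma \ref{lem:norm}(a), the Kullback--Leibler divergence satisfies
\begin{equation}\label{eq:kl}
\mathrm{KL}(P_g,P_f)=\tfrac12Q(g-f,g-f)\lesssim\sum_kw(k)(g_k-f_k)^2\le W\|g'-f'\|_2^2 .
\end{equation}
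Any test between two laws has error probabilities adding up to at least $e^{-\mathrm{KL}}/2$ \citep[Lemma 2.6]{t09}. Below, $\gamma>0$ is a sufficiently small constant.

\emph{Part (a).} If $W=O(1)$, then (\ref{eq:kl}) is bounded for any fixed $g,f\in\mathcal F(m)$. Take $f=0$, and take $g$ linear and nonzero, or $g$ nonlinear.

\emph{Slope and pointwise bounds in (b).} For the slope, compare $0$ with $\gamma W^{-1/2}(z-1/2)$. For the value at $z$, compare $0$ with $\gamma h_{L^*,z}$. By (\ref{eq:wlow}), (\ref{eq:elem}) and $m>1$, the H\"older norm of the latter is at most a constant times
\[
\gamma V(L^*)^{-1/2}\sum_{k\le L^*}\frac{k^m}{w(k)}\lesssim\gamma V(L^*)^{-1/2}(L^*)^{-m}\lesssim\gamma .
\]
By Lemma \ref{lem:point}(c), its value at $z$ is $\gtrsim\gamma r$. In both comparisons (\ref{eq:kl}) is bounded, and the claims follow.

\emph{A wavelet family.} Take a compactly supported orthonormal wavelet with more than $m+1$ continuous derivatives. Let $\psi_{lu}$ be its dilates and translates at level $l$ that are supported in $[0,1]$. For $l\ge l_0$, a constant, their number is of order $2^l$. They are orthonormal and orthogonal to affine functions. A finite sum $g=\sum c_{lu}\psi_{lu}$ has H\"older norm $\lesssim\sum_l2^{l(m+1/2)}\max_u|c_{lu}|$ and satisfies $\|g'\|_2^2\lesssim\sum4^lc_{lu}^2$ \citep{m92}.

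Split $g$ into the part $g^{\rm lo}$ with $2^l\delta\le1$ and the rest $g^{\rm hi}$. Then
\[
\sum_k\min(1,k\delta)^2g_k^2\le2\delta^2\|(g^{\rm lo})'\|_2^2+2\|g^{\rm hi}\|_2^2\lesssim\sum_{l,u}\min(1,2^l\delta)^2c_{lu}^2 .
\]
Put $\delta=\delta_i$ and sum over $i$. For $2^l\le M^*$, (\ref{eq:wlow}) and (\ref{eq:mu}) give $\mu4^l\le w(2^l)$. So if only such levels occur in $g$,
\begin{equation}\label{eq:wave}
Q(g,g)+1_\Omega\,Q_{NT}(g,g)\lesssim|g|_\Lambda^2\lesssim\sum_{l,u}w(2^l)c_{lu}^2 .
\end{equation}
Since $w(k)\le w(2k)\le4w(k)$ and $L^*\to\infty$, (\ref{eq:elem}) also gives, with sums over $l\ge l_0$,
\[
\sum_{2^l\le L^*}2^l/w(2^l)\asymp r^2,\qquad\sum_{2^l\le M^*}2^l/w(2^l)^2\asymp s^4 .
\]
In what follows, $\xi=(\xi_{lu})$ is a vector of independent random signs.

\emph{The $L_2$ bound in (b).} Let $f_\xi=\gamma\sum_{2^l\le L^*}\sum_u\xi_{lu}w(2^l)^{-1/2}\psi_{lu}$. By (\ref{eq:wlow}), its H\"older norm is $\lesssim\gamma\sum_l(2^l/L^*)^{m-1/2}\lesssim\gamma$. The number $H=4\|f_\xi\|_2^2\asymp\gamma^2r^2$ does not depend on $\xi$. By (\ref{eq:wave}), changing one sign costs a divergence of at most $1/2$.

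Given an estimator $\widehat f_j$, let $f_{\widehat\xi}$ be the nearest member of the family. By Pinsker's inequality, $\pr(\widehat\xi_{lu}\ne\xi_{lu})\ge1/4$ for each $(l,u)$. So $\|f_{\widehat\xi}-f_\xi\|_2^2$ has mean at least $H/4$. As it is at most $H$, it exceeds $H/8$ with probability at least $1/8$. The claim follows from $\|f_{\widehat\xi}-f_\xi\|_2\le2\|\widehat f_j-f_\xi\|_2$.

\emph{The testing bound in (b).} Let $g_\xi=\gamma\sum_{2^l\le M^*}\sum_u\xi_{lu}\{s\,w(2^l)\}^{-1}\psi_{lu}$. Then $\|(g_\xi)_\sim\|_2=\|g_\xi\|_2\asymp\gamma s$. Since $s\gtrsim2^{l/4}w(2^l)^{-1/2}$ at these levels, (\ref{eq:wlow}) shows that the H\"older norm of $g_\xi$ is $\lesssim\gamma\sum_l(2^l/M^*)^{m-3/4}\lesssim\gamma$.

Let $G$ be the Gram matrix for which $\xi^\top G\xi'=Q_{NT}(g_\xi,g_{\xi'})$. On $\Omega$, (\ref{eq:wave}) gives $0\preceq G\preceq C\gamma^2\diag[\{s^2w(2^l)\}^{-1}]$, so $\tr G^2\lesssim\gamma^4$. Given $\ZZ$, the likelihood ratio of the mixture of the $P_{g_\xi}$ to $P_0$ has second moment $\ev_{\xi,\xi'}\exp(\xi^\top G\xi')$ under $P_0$, where $\xi'$ is an independent copy of $\xi$. Because $\cosh x\le e^{x^2/2}$, this does not decrease when $\xi$ and then $\xi'$ are replaced by standard normal vectors. On $\Omega$ it is therefore at most
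\[
\det(I-G^2)^{-1/2}\le\exp(\tr G^2)\le\exp(C\gamma^4).
\]
The total variation distance between the mixture and $P_0$ is thus at most $\pr(\Omega^c)+C\gamma^2\le1/2$. This gives $\mathcal E(cs)\ge1/2$.

\emph{Part (c).} Return to the family $f_\xi$, for which $\|(f_\xi)_\sim\|_2\asymp\gamma r$. Let $\epsilon^*$ be a standard normal vector, with $\xi$, $\epsilon^*$ and $\ZZ$ independent. Consider the null model with $f_0=0$, $\alpha_i=0$ and errors
\[
\epsilon_{it}=\epsilon^*_{it}+1_\Omega\,(\ddot f_\xi)_{it}.
\]
Write the second term as $X\xi$, where the matrix $X$ depends on $\ZZ$. By (\ref{eq:wave}), $X^\top X\preceq C\gamma^2I\preceq I$. So the errors have conditional mean zero and conditional covariance $I_n+XX^\top$, which lies between $I_n$ and $2I_n$. On $\Omega$, the conditional law of the data under this null equals that under the mixture of the alternatives $P_{f_\xi}$. Hence $\mathcal E(cr)\ge\pr(\Omega)\to1$. \qed

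\subsection{Proof of Proposition \ref{prop:tuning}}

The upper bound holds because $\widehat\delta_{ij}\le\delta_{ij}$. Fix $j$, discard the individuals with $\delta_i=0$, and order the rest by decreasing $\delta_i$. Let $c_0=1/(8a)$ and $\zeta_i=1\{\widehat\delta_i\ge c_0\delta_i\}$. These indicators are independent.

Under \ref{A1}, $\pr(\zeta_i=0)\le\pr(|U_{i1j}-U_{i2j}|<c_0)\le1/4$. Under \ref{A2}, the fractions of periods with $U_{itj}\le1/3$ and with $U_{itj}\ge2/3$ each have mean at least $1/(3a)$, and variance $O(1/T)$ by (M1). So $\pr(\zeta_i=0)=O(1/T)$.

Let $X=\max_{l\ge0}\sum_{i\le l}(1/2-\zeta_i)$. Since $\ev\zeta_i\ge3/4$, the H\'ajek--R\'enyi inequality gives, for $x\ge0$,
\[
\pr(X>x)\le\pr\Big\{\sum_{i\le l}(\ev\zeta_i-\zeta_i)>x+l/4\text{ for some }l\ge1\Big\}\le\sum_{l\ge1}\frac{\Var\zeta_l}{(x+l/4)^2}.
\]
So $X=O_P(1)$ under \ref{A1}, and $\pr(X=0)\to1$ under \ref{A2}. In both cases $TX=O_P(1)$.

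For each $k$, the weights $\min(1,k\delta_i)^2$ lie in $[0,1]$ and are nonincreasing in $i$. Summation by parts gives, simultaneously for all $k\ge1$,
\[
\widehat w(k)\ge c_0^2T\sum_i\zeta_i\min(1,k\delta_i)^2\ge c_0^2\{w(k)/2-TX\}.
\]
Since $w(k)\ge W\to\infty$, the proposition follows. \qed

\end{document}
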